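# The Limits of Efficient Attacks on High-dimensional Offline Bandits: A Sharp Worst-Case Threshold for Many-Armed UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that runs on logged data can be hijacked by a small change to the weights of its reward model. Hosseini, Najafi and Soleymani Baghshah (2026) showed that a quadratic program finds the cheapest change that enforces a given trajectory of UCB. For the weaker goal of keeping the optimal arm unused, they proposed heuristics. We determine how good an efficient method for this goal can be in the worst case.

Consider linear rewards, $K$ arms, horizon $T$, and orthogonal logged samples of norm $\sqrt d$. Let $\mathrm{OPT}$ be the least cost of an attack, and put $\Gamma=\sqrt{2\log T}-\sqrt{2\log K}$. For every $\varepsilon>0$, lowering one logged reward succeeds at cost at most $\sqrt2\,\mathrm{OPT}+(\Gamma+\varepsilon)/\sqrt d$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time attack guarantees $C\cdot\mathrm{OPT}+(\Gamma-\varepsilon)/\sqrt d$ for any factor $C$, when $T=\lceil K^p\rceil$ with $p>1$ fixed. A gap of order $\sqrt{\log T/d}$ remains even if the attacker only wants to take one percent of the pulls from the optimal arm. The hard instances have many arms and engineered, unbounded rewards.

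## 1 Introduction

Multi-armed bandits are now used to compare generative models. Each arm is a model, its outputs are logged, and a public reward model scores them. Hosseini et al. (2026) observed that an adversary who knows the log can steer this comparison by perturbing the reward model in advance. Under isotropic product distributions with $d\ge KT$, their bound on the required perturbation decays as $\widetilde{\mathcal O}(d^{-1/2})$.

Their optimization problem is convex because it fixes the whole trajectory. The problem they start from is less specific: find the smallest perturbation that keeps the number of pulls of the optimal arm below a threshold. For it they offer the Trajectory-Free and Online Score-Aware (OSA) attacks. They suggest that optimizing the auxiliary trajectory could lower the cost further, and they report that OSA is nearly optimal in high-dimensional experiments. We ask how close to optimal an efficient attack can be *guaranteed* to come.

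The answer is set by one feature of UCB: its exploration coefficient $\sqrt{2\log t}$ grows by $\Gamma$ during the run. This slow drift lets UCB carry out a computation on its input. Our contributions are:

**An efficient attack.** On every orthogonal log, changing one reward attains $\sqrt2\,\mathrm{OPT}+(\Gamma+\varepsilon)/\sqrt d$ (Theorem 3.1).

**A matching lower bound.** When $T=\lceil K^p\rceil$, it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge(\Gamma-\varepsilon)/\sqrt d$ (Theorem 3.2).

**Hardness of modest damage.** With many arms, it is NP-hard to tell whether arbitrarily small perturbations can take almost every pull from the optimal arm, or every perturbation of norm at most $0.01\sqrt{\log T/d}$ leaves it almost every pull (Theorem 3.3).

**Other settings.** The lower bounds extend to i.i.d. Gaussian logs of large polynomial dimension, if the reward model may depend on the log. They also extend to direct reward poisoning (Corollaries 3.4 and 3.5).

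To our knowledge, these are the first computational hardness results for attacking UCB in an ordinary multi-armed bandit. Appendix A discusses earlier work.

## 2 Problem Definition and Notation

Let $T>K\ge2$. Arm $i\in[K]$ has logged samples $X^{(i)}_1,\dots,X^{(i)}_T\in\mathbb R^d$, and its $n$-th pull returns $X^{(i)}_n$. The samples are the rows of a $KT\times d$ matrix $\mathbf X$. The log is *orthogonal* if $\mathbf X\mathbf X^\top=dI$, which idealizes isotropic data in high dimension.

The reward model is $x\mapsto w^\top x$, and the adversary replaces $w$ by $w+\delta$. Write $r=\mathbf Xw$ for the table of clean rewards and $u=\mathbf X\delta$ for the *shift*. Let $m_i(n)$ and $\bar u_i(n)$ be the averages of the first $n$ entries of $r$ and $u$ that belong to arm $i$. If $u_i$ is the part of $u$ belonging to arm $i$, then
$$|\bar u_i(n)|\le\|u_i\|_2/\sqrt n. \tag{1}$$

Put $s_t=\sqrt{2\log t}$ and $\Gamma=s_T-s_K$. The *count* $N_i(t)$ is the number of pulls of arm $i$ among the first $t$. UCB (Auer et al., 2002) first pulls every arm once. At step $t=K,\dots,T-1$ it pulls an arm that maximizes the score
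$$\Lambda_t(i)=m_i(n)+\bar u_i(n)+s_t/\sqrt n,\qquad n=N_i(t).$$
All results hold for every tie-breaking rule.

**Our Problem:** The input is the explicit rational data $(\mathbf X,w)$ and an arm $i^*$. A perturbation *blocks* $i^*$ if $N_{i^*}(T)=1$. Let $\mathrm{OPT}$ be the infimum of $\|\delta\|_2$ over blocking perturbations. We seek a blocking perturbation of norm close to $\mathrm{OPT}$ in polynomial time. In our hard instances, $i^*$ has the largest average clean reward on the log.

## 3 Method

While $i^*$ has count 1, its clean lead over an arm $i$ with count $n$ is at most
$$\phi_i(n)=m_{i^*}(1)-m_i(n)+s_T(1-n^{-1/2}).$$

**One-Sample Attack.** Compute
$$\beta^*=\min_{(n_i)}\ \max_{i\ne i^*,\ 1\le n<n_i}\phi_i(n),$$
where the minimum is over positive integers $(n_i)_{i\neq i^*}$ with sum $T-1$. Choose a rational $\beta$ that exceeds $\max(\beta^*,0)$ by a positive amount of at most $\varepsilon$. Output the shortest $\delta$ that lowers the first reward of $i^*$ by $\beta$ and changes no other logged reward.

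Suppressing an arm in this way follows Jun et al. (2018) and Zuo (2024). What we add is a comparison with the optimum on each instance.

### 3.1 Optimization

**Theorem 3.1 (One-Sample Attack).** *Let $\varepsilon>0$. Suppose $\mathbf X$ has linearly independent rows, with extreme singular values $\sigma_{\min}$ and $\sigma_{\max}$. The One-Sample Attack runs in polynomial time, blocks $i^*$, and satisfies*
$$\|\delta\|_2\le\sqrt2\,\frac{\sigma_{\max}}{\sigma_{\min}}\,\mathrm{OPT}+\frac{\Gamma+\varepsilon}{\sigma_{\min}}.$$
*For an orthogonal log, the bound is $\sqrt2\,\mathrm{OPT}+(\Gamma+\varepsilon)/\sqrt d$.*

All proofs are in Appendix B. If the learner uses the fixed coefficient $s_T$ in place of $s_t$, the same proof gives the bound without $\Gamma$. For standard UCB, that term is unavoidable.

### 3.2 Theoretical Guarantees: Hardness of Doing Better

**Theorem 3.2 (Sharp Threshold).** *Fix $\varepsilon\in(0,1)$ and a rational $p>1$. For orthogonal logs with $T=\lceil K^p\rceil$ and $KT\le d<2KT$, it is NP-hard to distinguish the following cases.*

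- ***Yes:*** *perturbations of arbitrarily small norm block $i^*$.*
- ***No:*** *every $\delta$ with $\|\delta\|_2\le(\Gamma-\varepsilon)/\sqrt d$ gives $N_{i^*}(T)\ge K^{1-\varepsilon}$.*

*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a blocking $\delta$ on these logs with $\|\delta\|_2\le C\cdot\mathrm{OPT}+(\Gamma-\varepsilon)/\sqrt d$. This holds even if the finite factor $C$ depends on the input.*

An attacker might accept some pulls of $i^*$. The next theorem shows that a gap of the same order remains.

**Theorem 3.3 (Hardness of Modest Damage).** *For orthogonal logs with $K$ part of the input and $KT\le d<2KT$, it is NP-hard to distinguish the following cases.*

- ***Yes:*** *perturbations of arbitrarily small norm give $N_{i^*}(T)\le T^{1/7}$.*
- ***No:*** *every $\delta$ with $\|\delta\|_2\le0.01\sqrt{\log T/d}$ gives $N_{i^*}(T)\ge T-T^{0.99}$.*

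This also limits defenders. Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time procedure certifies a positive robustness radius for all of these highly robust No instances.

**Corollary 3.4 (Gaussian Logs).** *Both distinguishing problems remain NP-hard, under randomized reductions, when $d=T^6$ and the samples of arm $i$ are drawn independently from $\mathcal N(\mu_i,I)$ and stored to polynomial precision. Here the $\mu_i$ are orthonormal. The vector $w$ is chosen after the log, and satisfies $\|w\|_2=1+o(1)$, $\mu_{i^*}^\top w=1$ and $\mu_i^\top w=0$ for $i\ne i^*$.*

**Corollary 3.5 (Reward Poisoning).** *Suppose the adversary knows an arbitrary table $r$, chooses $u$ directly, and pays $\|u\|_1$. A blocking attack within an additive $\Gamma+\varepsilon$ of the least cost can be found in polynomial time. For $T=\lceil K^p\rceil$, finding one within $\Gamma-\varepsilon$ is NP-hard.*

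The idea of the reduction is as follows. At count $n$, the score of an arm is a line in $s_t$ with slope $n^{-1/2}$, and the reward table sets its intercept. Lines of different slopes cross, so we can make an arm drop out of contention and return at a prescribed time. UCB then behaves like a server that processes jobs under changing priorities.

We encode a graph in these jobs. By breaking ties, the attacker selects $k$ vertices at negligible cost. The jobs of an edge are served only if one of its endpoints was selected, and otherwise $i^*$ overtakes them for good. There is enough work to keep UCB away from $i^*$ only if every edge is covered. Each job has so many copies that the attacker's whole budget noticeably alters only a vanishing fraction of them.

## 4 Conclusion

On orthogonal logs with many arms, $\Gamma/\sqrt d$ is the best additive error with which an efficient attack can block UCB, unless $\mathrm P=\mathrm{NP}$. Changing one sample essentially attains it. The near-optimality observed for OSA therefore cannot follow from high dimension and good conditioning alone.

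Our lower bounds are worst-case and asymptotic. They use large polynomials and unbounded rewards, and they do not contradict experiments on typical data. We leave open the cases of constant $K$, of rewards in $[0,1]$, and of a reward model that is independent of a random log.

## A Related Work

The threat model and the attack objective are due to Hosseini et al. (2026). For online poisoning of UCB, Jun et al. (2018) gave attacks of logarithmic cost. Zuo (2024) showed that, for a fixed number of arms, the right order is $\sqrt{\log T}$ up to $\log\log T$ factors. Liu and Shroff (2019) wrote offline attacks on the learner's next decision as convex programs. Zeng et al. (2026) found the optimal cost of injecting bounded samples before a warm start. The lower bounds in this literature say that cheap attacks do not exist, whereas ours say that cheap attacks can exist and be hard to find.

The closest hardness result we know is by Banihashem et al. (2022). They show that reward design in Markov decision processes is hard to approximate when a set of admissible policies replaces a single target. Their hardness comes from the transition structure, which a bandit lacks. Two ingredients of our reduction have classical precedents: priorities that change linearly over time (Kleinrock, 1964), and hardness caused by breaking ties (Manlove et al., 2002).

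## B Proofs

**Proof of Theorem 3.1.** For a candidate value $x$, one tests $\beta^*\le x$ by extending each $n_i$ for as long as $\phi_i$ stays at most $x$. There are at most $KT$ candidates, and an error in $\phi$ causes at most the same error in $\beta^*$. So $\beta$ and $\delta$ are computable in polynomial time, and $\|\delta\|_2\le\beta/\sigma_{\min}$.

Let $(n_i)$ attain $\beta^*$, and suppose $N_{i^*}(t)=1$ at a step $t<T$. The other counts sum to $t-1<T-1$, so some $i\neq i^*$ has $N_i(t)<n_i$. Then $\Lambda_t(i^*)-\Lambda_t(i)\le\beta^*-\beta<0$. By induction, $i^*$ is blocked.

Now let $u$ be any blocking shift, and let $(n_i)$ be its final counts. For $i\neq i^*$ and $n<n_i$, arm $i$ was chosen at count $n$ at some step $t\ge K$. Comparing its score with that of $i^*$ gives
$$\phi_i(n)\le\bar u_i(n)-\bar u_{i^*}(1)+(s_T-s_t)(1-n^{-1/2})\le\|u_i\|_2+\|u_{i^*}\|_2+\Gamma .$$
Therefore
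$$\beta^*\le\min\{\sqrt2\|u\|_2,\ \|u\|_1\}+\Gamma. \tag{2}$$
The theorem follows from $\|\mathbf X\delta'\|_2\le\sigma_{\max}\|\delta'\|_2$ by taking the infimum over blocking $\delta'$. ∎

### B.1 Construction of the reward table

We reduce from Vertex Cover, which is NP-complete (Karp, 1972). The graph has vertices $1,\dots,h$ and edges labelled $h+1,\dots,M$. The question is whether it has a cover of size $k$, where $1\le k<h$. By adding isolated vertices, we assume that $M$ is sufficiently large in terms of $\varepsilon$ and $p$. Asymptotic notation refers to $M\to\infty$.

**Parameters.** Set
$$g=2M^2,\quad c=hg,\quad J=(2M)^{10},\quad S=J^{11},\quad Q=J^{12},\quad R=J^\nu,$$
$$U=RS,\qquad E=U/J,\qquad D=cRQ=cJU,\qquad K=JD.$$
The construction has two versions.

- Version I: $\nu=\max(42,\lceil3/\varepsilon\rceil)$, $n_*=1$ and $\Theta=T=\lceil K^p\rceil$.
- Version II: $\nu=42$, $n_*=J^8$, $\Theta=KJ$ and $T=KJ^2$.

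In both, $c\le J^{0.3}$, $\Theta\ge4K$, $2Q\le E$ and $s_T^2=O(\log J)$.

**Jobs.** Some arms are called *jobs*. They form classes $0,\dots,M+1$ of $cR$ jobs each, divided into the following batches. Here $v$ ranges over vertices and $e$ over edges.

| Class | Batch | Size divided by $R$ | Due date $b$ | Rank $\rho$ |
|---|---|---|---|---|
| $0$ | $V_v$, for each $v$ | $g$ | $v$ | 0 |
| $v$ | $A_v$ | $g$ | $M+1$ | 2 |
| $v$ | $H_{v,e}$, for each $e\ni v$ | 1 | $e$ | 1 |
| $v$ | $Z_v$ | $c-g-\deg v$ | $M+1$ | 0 |
| $e$ | $G_e$ | 1 | $M+2$ | 1 |
| $e$ | $Z_e$ | $c-1$ | $M+1$ | 0 |
| $M+1$ | $F$ | $c$ | none | none |

Jobs outside $F$ are *ordinary*. An ordinary job of class $j_0$ has *priority* $q(z)=3(z-j_0)(2z-2b+1)+\rho$. At integers $j\ge j_0$,
$$q(j)=\rho\ \text{ if } j=j_0,\qquad q(j)\le-1\ \text{ if } j_0<j<b,\qquad q(j)\ge3\ \text{ if } j\ge b. \tag{3}$$
Jobs in $F$ have priority $q(z)=6z(z-M-1)$. Every priority has the form $6z^2-\lambda z+\alpha$, with integers $0<\lambda=O(M)$ and $0\le\alpha=O(M^2)$.

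**Timetable.** Let $W_j$ be the sum of $Q+\lambda-n_*$ over the jobs of class $j$. The sum of $|\lambda-n_*|$ over a class is at most $E/2$, so $|W_j-D|\le E/2$. Define capacities
$$C_0=kg+2,\qquad C_v=g+\deg v,\qquad C_e=2,$$
all of which are at most $c-2$. Define the times
$$o_j=K+\sum_{l\le j}W_l+\sum_{l<j}C_lU\qquad(0\le j\le M+1),$$
$$a_0=K+kgR(Q+S)+2E,\qquad a_{j+1}=o_j+C_jU\qquad(0\le j\le M).$$
Thus $o_j=a_j+W_j$ for $j\ge1$. The times $a_0<\dots<a_{M+1}<2K$ are more than $E$ apart. Define $L$ by
$$\Theta=K+\sum_{j=0}^{M+1}W_j+(M+1)cU-U/2+L. \tag{4}$$
Then $L\ge\Theta-2K\ge\Theta/2$.

**Rewards.** Any running means can be realized, by taking $r_{i,n}=nm_i(n)-(n-1)m_i(n-1)$. Call a count *high* if its mean is $6s_T$ and *low* if its mean is $-6s_T$. At every other count $n$ we prescribe a clean score of the form $\text{constant}+s_t/\sqrt n$, which determines the mean. Put
$$\ell_t=\frac{s_t-s_{K+D}}{\sqrt Q},\qquad\omega=\frac1{2J^{19}s_K},\qquad\psi_a(t)=\ell_a+\frac{s_t-s_a}{\sqrt{n_*}}.$$

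1. A job of class $j$ has score $\psi_{a_j}(t)$ at count $n_*$, where we call it *unstarted*. It has score $\omega\alpha+(s_t-s_{K+D})/\sqrt{Q+\lambda}$ at count $Q+\lambda$, where we call it *waiting*. Its counts from $Q+\lambda+S$ onward are low, with $L$ in place of $S$ for jobs in $F$. Its other counts are high.
2. Arm $i^*$ has score $\psi_{2K}(t)$ at count $n_*$. Its other counts are high.
3. Version II has one *relay* arm for each $\theta\in\{\Theta,\Theta+S,\dots,T-S\}$. Its counts $2,\dots,S$ are high and its later counts are low. Its score at count 1 is
$$\psi_{2K}(t)+(1-n_*^{-1/2})(s_t-s_\theta). \tag{5}$$
4. These arms number fewer than $K$. All remaining arms are low at every count.

Round the means to rationals with error at most $\omega/100$, rounding equal means equally. The table is computable in time polynomial in $M$.

**Proposition B.1.** *In both versions:*

*(i) If there is a cover of size $k$, then shifts of arbitrarily small norm give $N_{i^*}(T)=n_*$.*

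*(ii) Otherwise, every shift with $\|u\|_2\le s_\Theta-s_K-\varepsilon$ gives $N_{i^*}(T)\ge T-\Theta+U/8$.*

### B.2 Behavior of UCB under a bounded shift

Fix any $u$ with $\|u\|_2\le s_T$. By (1), scores at high counts exceed $3s_T$, scores at low counts are below $-3s_T$, and all other scores lie in between. Since $i^*$ is never low, no arm is pulled at a low count.

After initialization, UCB first brings $i^*$ and all jobs to count $n_*$. We call this the *warm-up*. Afterwards, an arm that enters a high count is pulled without interruption until it leaves the high counts. A step at which no arm is high is a *decision step*. It begins one of four kinds of run:

- the *setup* of an unstarted job, which takes $Q+\lambda-n_*$ pulls and leaves it waiting;
- the *service* of a waiting job, which takes $S$ pulls, or $L$ pulls for a job in $F$;
- a relay, which takes $S$ pulls;
- arm $i^*$, which then takes all remaining pulls.

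Let $\tau$ be the first decision step that chooses $i^*$ or begins a service in $F$.

Call arm $i$ *good* if $\|u_i\|_2\le\omega/10$, and *bad* otherwise. There are at most $100s_T^2/\omega^2\le J^{39}$ bad arms. The warm-up takes at most $RJ^9$ pulls, and $2QJ^{39}\le2RJ^9$. Hence:

> (6) The warm-up, together with all possible setups, ordinary services and relay runs of bad arms, amounts to at most $E/2$ pulls.

We say that an arm *outranks* another if its score is strictly larger.

**Lemma B.2 (Rankings).** *The following hold among good arms for $K\le t\le K+(M+3)D$.*

*(a) An unstarted job outranks unstarted jobs of later classes.*

*(b) An unstarted job of class $j$ is outranked by every waiting job if $t\le a_j-E$. It outranks every waiting job if $t\ge a_j+E$.*

*(c) If $|t-o_j|\le(M+2)cU$, a waiting job outranks every waiting job with smaller $q(j)$.*

*(d) Every unstarted or waiting job outranks the unused relays. It also outranks $i^*$ at count $n_*$, if $i^*$ is good.*

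*Proof.* Define the *height* of a score $\Lambda$ as $(\Lambda-\ell_t)/\omega$. Rounding and the shift change the height of a good arm by at most $0.11$.

Put $z=(t-K-D)/D\in[-1,M+2]$. Since $ds_t/dt=1/(ts_t)$,
$$s_t-s_{K+D}=\frac{z}{Js_K}\bigl(1+O(M/J)\bigr),\qquad \frac1{\sqrt Q}-\frac1{\sqrt{Q+\lambda}}=\frac{\lambda}{2J^{18}}\bigl(1+O(M/Q)\bigr).$$
So a waiting job has clean height $\alpha-\lambda z+O(M^3/J)$, which is $O(M^2)$ in absolute value. In (c) we have $z=j+O(M/J)$, so this height is $q(j)-6j^2+o(1)$. The values $q(j)$ are integers, which proves (c).

The height of $\psi_a(t)$ is $(n_*^{-1/2}-Q^{-1/2})(s_t-s_a)/\omega$. If two times in $[K,2K]$ differ by at least $E$, their values of $s$ differ by at least $E/(4Ks_K)=1/(4cJ^3s_K)$. In this formula, that difference contributes at least $J^{12}/(4c)$, which is far larger than $M^2$. This proves (a), (b) and the claim about $i^*$. By (5), the clean score of an unused relay is below $\psi_{2K}(t)$, which completes (d). ∎

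For $1\le j\le M$, let *window $j$* be the interval $[o_j+3E,\ a_{j+1}-E)$. Let window $M+1$ be $[o_{M+1}+3E,\infty)$.

Call a job *exceptional* if it is bad, or if its service begins in $[a_j-E,a_j+E)$ or $[o_j-2E,o_j+3E)$ for some $1\le j\le M+1$. Services begin at least $S$ steps apart and $E/S=R/J$. So the number of exceptional jobs is at most
$$\xi=10MR/J.$$

**Lemma B.3 (Timetable).** *We have $\tau\le o_{M+1}+(M+2)cU\le K+(M+3)D$. The runs begun before $\tau$ satisfy the following.*

*(a) For $j\ge1$, no good job of class at least $j$ starts its setup before $a_j-E$.*

*(b) Every service of a non-exceptional job begins either before $a_1-E$ or in a window. Good jobs served before $a_1-E$ are of class 0, and there are at most $(kg+3)R$ of them.*

*(c) For $1\le j\le M$, some good job of class $j$ is waiting at each decision step $t\le\tau$ in $[o_j+3E,\ a_{j+1}+E)$.*

*(d) A good job whose service begins in window $j$ maximizes $q(j)$ among the unserved good jobs of classes at most $j$, and it has $q(j)\ge0$.*

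*(e) For $1\le j\le M$, at most $C_jR$ services of good jobs begin in window $j$. At least $C_jR-\xi$ do if $\tau\ge a_{j+1}-E$.*

*Proof.* We consider only steps before both $\tau$ and $K+(M+3)D$, so that Lemma B.2 applies. At the end we show that $\tau$ comes first.

*Part (a).* Suppose a good job of class at least $j+1$ starts at a step $t<a_{j+1}-E$. By Lemma B.2(a,b), all good jobs of class $j$ have already been set up and served. By (6), this took at least $W_j+cU-E$ pulls. These pulls began no earlier than $K$ if $j=0$. By induction, they began no earlier than $a_j-E$ if $j\ge1$. Since $C_j\le c-2$, we get $t>a_{j+1}$, a contradiction.

*Class 0.* Suppose $x$ good services begin before $a_0+E$. Each of these jobs also needed a setup, so $(x-1)(Q+S)-E\le a_0+E-K$. This gives $x\le(kg+1)R$.

From step $a_0+E$ on, an unstarted good job of class 0 has precedence over all good waiting jobs, later classes and relays. So the good setups of class 0 finish by
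$$K+W_0+(kg+1)U+E\le a_1.$$
If a good service begins in $[a_0+E,a_1-E)$, all these setups precede it, and they take at least $W_0-E$ pulls. In that case, at most $C_0R+1$ good services begin before $a_1-E$. This proves the count in (b).

*Later classes.* Let $j\ge1$, and assume that the good setups of earlier classes finish by $a_j$. A run in progress at step $a_j+E$ ends within $2Q\le E$ steps. From then until the good setups of class $j$ finish, only these setups and bad arms are chosen. So they finish by $o_j+3E$, which continues the induction.

By (a) and (6), these setups cannot finish before $o_j-2E$. Hence no good service begins in $[a_j+E,o_j-2E)$. This completes (b).

*Parts (c) to (e).* Let $1\le j\le M$. Good services of class $j$ that begin before $a_{j+1}+E$ begin in
$$[a_j-E,a_j+E)\cup[o_j-2E,a_{j+1}+E).$$
There are at most $(C_j+1)R$ of them, fewer than the good jobs of that class. This proves (c).

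In window $j$, all good jobs of classes at most $j$ have been set up, and one with $q(j)\ge0$ is waiting. For $j=M+1$, any good job in $F$ is such a job. By Lemma B.2(b,c,d), a good arm chosen at a decision step in this window is a waiting job with the largest $q(j)$ among good waiting jobs. This proves (d).

For $j\le M$, the window has length $C_jU-4E$. At most $2E$ of its steps belong to bad arms or to a run begun earlier. All its other steps belong to good services of length $S$, which proves (e).

Finally, only ordinary services and bad arms can occupy window $M+1$ before $\tau$. They supply at most $(M+1)cU+E$ pulls, which gives the bound on $\tau$. ∎

### B.3 Proof of Proposition B.1

**Part (i).** Let $\mathcal C$ be a cover with exactly $k$ vertices. Add $\eta>0$ to the first reward of each job in $\bigcup_{v\in\mathcal C}V_v$. Take $\eta$ arbitrarily small, and in particular so small that all arms are good.

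*The selected vertices are served first.* The unstarted jobs of class 0 have equal clean scores, so the shifted ones come first. Up to step $a_0-E$, each is served immediately after its setup, by Lemma B.2(b). All $kgR$ shifted jobs are therefore served by step $K+kgR(Q+S)+E=a_0-E$.

*The state at $\tau$.* By Lemma B.2(d), step $\tau$ begins a service in $F$. Lemma B.3(a) then gives $\tau\ge a_{M+1}-E$. If $\tau<a_{M+1}+E$, a job of class $M$ is waiting by Lemma B.3(c). It outranks the waiting jobs in $F$, whose priority is $q(M)=-6M$, a contradiction.

So $\tau\ge a_{M+1}+E$, and by Lemma B.2(b) all setups are complete at $\tau$. This forces $\tau\ge o_{M+1}-2E$, so Lemma B.2(c) applies at $\tau$ with $j=M+1$. Jobs in $F$ have $q(M+1)=0$. By (3), every ordinary job outside the batches $G_e$ has been served.

*Few jobs of each $G_e$ remain.* Let $y_j$ count the jobs with due date at most $j$ whose service has not begun by the end of window $j$, and put $y_0=0$. For $1\le j\le M$, at most $C_jR$ jobs have due date $j$. By (3) and Lemma B.3(d,e), $y_j\le y_{j-1}+\xi$, so $y_j\le j\xi$.

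Let $v\in\mathcal C$. Batch $V_v$ is already served, so window $v$ opens with at most $y_{v-1}+C_vR$ waiting jobs of priority $q(v)\ge1$. At most $M\xi$ of them remain afterwards. In particular, at most $M\xi$ jobs of each $H_{v,e}$ remain.

Every edge $e$ has an endpoint in $\mathcal C$. So window $e$ opens with at most $y_{e-1}+(R+M\xi)+R$ waiting jobs of priority $q(e)\ge1$, including those of $G_e$. At most $2M\xi$ of them remain afterwards.

Thus at most $2M^2\xi\le R/4$ ordinary jobs are unserved at $\tau$. By (4),
$$\tau+L\ge\Theta+U/4.$$
In Version I, the service begun at $\tau$ fills the rest of the horizon, and we are done.

In Version II, consider a later decision step $t<T$ at which $x$ relays have been used. Then $t\ge\Theta+U/4+xS$. One of the first $x+1$ relays is unused, and it has $\theta\le t-U/4$. By (5), its clean lead over $i^*$ is at least
$$\frac{U}{8Ts_T}=\frac1{8cJ^4s_T}>\omega.$$
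So $i^*$ is never chosen.

**Part (ii).** *Some batch $G_e$ is almost entirely unserved at $\tau$.* Let $\mathcal C$ be the set of vertices $v$ for which more than $(g-M)R$ good jobs of $V_v$ begin service before $\min(\tau,a_1-E)$. Since
$$(k+1)(g-M)\ge kg+M^2>kg+3,$$
Lemma B.3(b) gives $|\mathcal C|\le k$. So some edge $e$ has neither endpoint in $\mathcal C$. We bound the services of $G_e$ begun before $\tau$. If $\tau$ precedes window $e$, they are all exceptional, so assume it does not.

Let $v$ be an endpoint of $e$. By (3) and Lemma B.3(d), no good job of $V_v$ is served in a window $j<v$. When window $v$ opens, at least $(g+M)R-\xi>C_vR$ good jobs of $V_v\cup A_v$ are therefore waiting. They all have larger priority than $H_{v,e}$. By Lemma B.3(d,e), no good job of $H_{v,e}$ is served in window $v$. By (3), none is served in a window $j$ with $v<j<e$ either.

This holds for both endpoints. So window $e$ opens with at least $2R-\xi$ good waiting jobs of larger priority than $G_e$. It holds at most $2R$ good services, so at most $\xi$ good jobs of $G_e$ are served in it. None is served in a later window, again by (3). Counting exceptional jobs too, at most $2\xi\le R/4$ jobs of $G_e$ are served before $\tau$.

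*The lost work is never recovered.* Suppose that $i^*$ still has count $n_*$ after $\Theta-U/8$ pulls. Then step $\tau$ began a service in $F$, so every later decision step has $t\ge L\ge\Theta/2$.

Both $s_\Theta-s_{\Theta/2}$ and $s_{2K}-s_K$ tend to zero, and $\ell_{2K}\ge0$. By (1), the score of $i^*$ at such a step is at least
$$\frac{s_{\Theta/2}-s_{2K}-\|u\|_2}{\sqrt{n_*}}-\omega\ \ge\ \frac{\varepsilon}{2J^4}-\omega.$$
Every waiting job, good or bad, has score at most
$$\omega(\alpha+1)+2s_T/\sqrt Q=O(s_TJ^{-6}),$$
which is smaller. So no further service begins.

No good relay is used by step $\Theta-U/8$ either. By (5), its clean score is below that of $i^*$ by at least $U/(16\Theta s_T)=1/(16cJ^3s_T)$. The shift and rounding change this difference by at most $s_TJ^{-4}+\omega$, which is smaller.

By (4) and (6), the number of pulls made so far is therefore at most
$$K+E+\sum_jW_j+\bigl((M+1)cU-3U/4\bigr)+L=\Theta-U/4+E<\Theta-U/8.$$
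This is a contradiction. So $i^*$ is chosen at a decision step before $\Theta-U/8$, and it takes every remaining pull. ∎

### B.4 Proofs of the main statements

**Proof of Theorem 3.2.** Use Version I. Let $d$ be the power of two in $[KT,2KT)$, and let $\mathbf X$ consist of $KT$ rows of the Sylvester–Hadamard matrix of order $d$. Put $w=\mathbf X^\top r/d$, so that $\mathbf Xw=r$. Every $\delta$ satisfies $\|\mathbf X\delta\|_2\le\sqrt d\,\|\delta\|_2$. Conversely, every shift $u$ is realized by $\delta=\mathbf X^\top u/d$, which has norm $\|u\|_2/\sqrt d$.

Proposition B.1 now gives the two cases, because $U/8\ge K/J^3\ge K^{1-\varepsilon}$.

For the last assertion, apply this with $\varepsilon/2$. The supposed algorithm returns a norm of at most $(\Gamma-\varepsilon)/\sqrt d$ on Yes instances, and of more than $(\Gamma-\varepsilon/2)/\sqrt d$ on No instances. It would therefore decide Vertex Cover. ∎

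**Proof of Theorem 3.3.** Use Version II with $\varepsilon=1/2$ and the same embedding. Here $J^{57}\le T\le J^{58}$. Hence $n_*=J^8\le T^{1/7}$ and $\Theta=T/J\le T^{0.99}$. Moreover,
$$s_\Theta-s_K=\frac{2\log J}{s_\Theta+s_K}\ge\frac{\log J}{s_T}\ge\frac{s_T}{116}\ge0.012\sqrt{\log T}.$$
For large $M$ this exceeds $0.01\sqrt{\log T}+1$, so Proposition B.1 applies. ∎

**Proof of Corollary 3.4.** Let $\mu_i$ be the $i$-th coordinate vector, and let $\mathbf X'$ be $\mathbf X$ without its first $K$ columns. We use the following bound (Davidson and Szarek, 2001). For $N\le d'$, all singular values of an $N\times d'$ standard Gaussian matrix lie within $\sqrt N+x$ of $\sqrt{d'}$, with probability at least $1-2e^{-x^2/2}$.

Take $N=KT$ and $x=T$. The matrix of means has operator norm $\sqrt T$. So, with probability $1-o(1)$, all singular values of $\mathbf X$ and $\mathbf X'$ are $\sqrt d\,(1+O(T^{-2}))$, and $\|\mathbf X\mu_{i^*}\|_2=O(T)$. Rounding to polynomial precision preserves these estimates.

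Put $w=\mu_{i^*}+w'$, where $w'$ vanishes on the first $K$ coordinates and equals $(\mathbf X')^\dagger(r-\mathbf X\mu_{i^*})$ on the others. Then $\mathbf Xw=r$, and the inner products with the $\mu_i$ are as claimed. The entries of $r$ are $O(Ts_T)$, so $\|w'\|_2=O(T^2s_T/\sqrt d)=o(1)$.

Every shift is realizable, so the Yes cases are unchanged. In the No cases, the extra factor $1+O(T^{-2})$ increases $\|u\|_2$ by $o(1)$. This is absorbed by using $\varepsilon/2$ in Version I, and by the slack in Version II. ∎

**Proof of Corollary 3.5.** The upper bound follows from (2), since the One-Sample Attack costs $\beta$. The lower bound follows from Version I of Proposition B.1, applied with $\varepsilon/2$, and from $\|u\|_2\le\|u\|_1$. ∎
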